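\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\usepackage{mdframed}

\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\err}{\mathrm{err}}
\newcommand{\depth}{\mathrm{depth}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}

\title{Private Learning via Centerpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner is \emph{globally stable} if, on every realizable distribution, it outputs one particular accurate hypothesis with probability at least $\rho$. Bun, Livni and Moran~\cite{BLM20} (FOCS 2020) turn a globally stable learner that uses $M$ examples into a differentially private learner that uses $\tilde O(M/\rho)$ examples.

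We improve the dependence on $M$ exponentially: for every concept class, $\tilde O(\rho^{-2}\log M)$ examples suffice. The private learner may therefore have far too few examples to run the stable learner even once on fresh data. The proof rests on a topological centerpoint theorem for the skeleton of a simplex, which takes the place of convexity in private algorithms for halfspaces. As consequences, learning thresholds with constant $\rho$ is exponentially more expensive than learning them privately, and balls of radius at most $R$ in any graph of girth greater than $4R$ can be learned privately from $\tilde O(\log R)$ examples, although their Littlestone dimension can be $R$ or more.
\end{abstract}

\section{Introduction}
A private learner~\cite{KLNRS08} receives examples labeled by an unknown concept from a class $\cC$. It must output an accurate hypothesis while satisfying differential privacy with respect to the examples. Two general upper bounds on its sample complexity are $O(\log|\cC|)$~\cite{KLNRS08} and $\tilde O(\mathrm{Ldim}(\cC))$~\cite{MY26}, where $\mathrm{Ldim}$ is the Littlestone dimension. Stemmer and Tsfadia~\cite{ST26} showed that the second bound is tight for some classes of VC dimension two. A small VC dimension alone therefore does not make private learning cheap.

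The main examples of classes that do better than these bounds are ordered or linear. Private learners for halfspaces fix one coordinate at a time and use convexity to preserve a good solution~\cite{BMNS19,KT26}. The same pattern appears in private prediction~\cite{DF18}, where only the labels of queries are released. Yan~\cite{Yan26} answers exponentially many adaptive queries for halfspaces by restricting the candidates to a hyperplane at each hard query. This can happen only $d+1$ times in dimension $d$. In both settings the cost is polynomial in a linear dimension, and at most logarithmic in the precision of the data or the number of queries.

A general class has no linear dimension, but it has a topological one. The best global stability parameter $\rho$ of a class is the reciprocal of its list replicability number~\cite{CMY23}. For finite classes, this number is essentially a covering dimension of the space of realizable distributions~\cite{BHHLT25}. The sample size $M$ of the stable learner measures how fine the cover is, so it plays the role of a precision. However, the conversion of Bun et al.~\cite{BLM20} runs the stable learner on many disjoint samples, and its cost is linear in $M$. So is the cost of the refinement for lists by Ghazi et al.~\cite{GGKM21}. We ask whether this is necessary.
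\begin{mdframed}
\begin{center}
Without any linear structure, can we learn privately at a cost that is polynomial in the topological dimension and only logarithmic in the precision?
\end{center}
\end{mdframed}

\subsection{Stability notions.}
Three requirements on a learner are relevant to this work.
\begin{itemize}
\item \textbf{Differential privacy~\cite{DMNS06}.} Replacing one example has little effect on the distribution of the output.
\item \textbf{Global stability~\cite{BLM20}.} For every realizable distribution, some accurate hypothesis is returned with probability at least $\rho$.
\item \textbf{List replicability~\cite{CMY23,DPWV23}.} For every realizable distribution, the output lies with high probability in a list of $L$ accurate hypotheses. Such a learner is globally stable with $\rho=\Omega(1/L)$, so our results apply to it as well.
\end{itemize}

\subsection{Our Result}
We answer the question positively.
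\begin{enumerate}
\item \textbf{From stability to privacy.} If $\cC$ has a globally stable learner with parameter $\rho$ and sample size $M$, then it has a private learner with sample size $\tilde O(\rho^{-2}\log M)$ (Theorem~\ref{thm:main}). Read in the other direction, this makes lower bounds for private learning exponentially stronger for stable learning. For thresholds on $N$ points and any constant $\rho$, stable learning needs $2^{\Omega(\log^*N)}$ examples (Corollary~\ref{cor:lower}), while private learning needs only $\tilde O(\log^*N)$~\cite{CLNSS23}.

\item \textbf{Balls in graphs of large girth.} Balls of radius at most $R$ in a graph of girth greater than $4R$ can be learned privately from $\tilde O(\log R)$ examples (Theorem~\ref{thm:balls}). The bound does not depend on the size or the degrees of the graph. If all degrees are at least three, both $\log|\cC|$ and $\mathrm{Ldim}(\cC)$ are $\Omega(R)$.
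\end{enumerate}
A private hypothesis can be published. Both results therefore also give predictors that answer any number of adaptive queries, and whose answer to one query reveals nothing about the others. Table~\ref{tab:comparison} summarizes the bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\hline
\textbf{Assumption on the class} & \textbf{Private sample size} & \textbf{Reference}\\
\hline
Finite & $O(\log|\cC|)$ & \cite{KLNRS08}\\
Finite Littlestone dimension & $\tilde O(\mathrm{Ldim}(\cC))$ & \cite{MY26}\\
Globally stable with parameter $\rho$ and $M$ examples & $\tilde O(M/\rho)$ & \cite{BLM20}\\
\hline
Globally stable with parameter $\rho$ and $M$ examples & $\tilde O(\rho^{-2}\log M)$ & this work\\
Balls of radius at most $R$, girth greater than $4R$ & $\tilde O(\log R)$ & this work\\
\hline
\end{tabular}
\caption{Sample sizes for private learning. Accuracy, confidence and privacy parameters are suppressed.}
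\label{tab:comparison}
\end{table}

\subsection{The main ideas}
\begin{enumerate}
\item \textbf{Ideas from previous works.}
\begin{enumerate}
\item \textbf{Blocks and centerpoints.} We split the data into $k$ blocks~\cite{NRS07} and look for an output that is central among them. Beimel et al.~\cite{BMNS19} did this for halfspaces with Tukey depth.
\item \textbf{Depth and sparse selection.} We score a candidate by the number of blocks that must be deleted before it becomes unattainable. Scores based on deletions also appear in~\cite{LRSS25,DS26}. We then use the exponential mechanism~\cite{MT07} on a data-dependent set of candidates, as in~\cite{BNS13,GGKM21}. Its cost is logarithmic in the number of candidates.
\item \textbf{Stability as a cover.} A stable learner colors the space of distributions so that few colors meet at any point. This view has been used to prove lower bounds on list sizes~\cite{CMY23,DPWV23,CCMY24}. We use it to design an algorithm.
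\end{enumerate}

\item \textbf{A centerpoint among few candidates.}
\begin{enumerate}
\item \textbf{Running the learner on mixtures.} We cannot draw $M$ fresh examples, but we can draw as many as we like from a weighted mixture of our blocks. Such a mixture is realizable. We color each weight vector by the hypothesis on which the learner concentrates. This colors a simplex with $k$ vertices, and at most $L=\lfloor2/\rho\rfloor$ colors appear within distance $\rho/M$ of any point.
\item \textbf{Staying on the skeleton.} Karasev's topological central point theorem~\cite{Kar12} gives a color that survives the deletion of any $\Omega(k/L)$ blocks. This is not enough for privacy. The whole simplex may carry exponentially many colors in $k$, and then the selection cost exceeds the depth. We prove that the same conclusion holds when only mixtures of at most $L$ blocks are allowed. There are only $(kLM)^{O(L)}$ relevant mixtures of this kind. Selection then costs $\tilde O(L\log M)$, so $k=\tilde O(L^2\log M)$ blocks suffice.
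\end{enumerate}
\end{enumerate}

\subsection{Discussion and Open Questions}
Our theorem helps when a class has a stable learner with a moderate value of $1/\rho$. It does not improve the $O(\log|\cC|)$ bound for every class.
\begin{enumerate}
\item \textbf{The dependence on $M$.} Thresholds show that some dependence on $M$ is necessary. Can $\log M$ be replaced by $\log^*M$?
\item \textbf{All VC classes.} Do $\mathrm{poly}(VC(\cC),\log\log|\cC|)$ examples always suffice? We do not settle this. Stemmer and Tsfadia~\cite{ST26} give a lower bound of $\Omega(\log\log\log|\cC|)$ at VC dimension two.
\item \textbf{The dependence on $\rho$.} Our sample size is quadratic in $1/\rho$, and the number of mixtures we examine is exponential in $1/\rho$. Can either be reduced?
\end{enumerate}

\section{Learning Model}
Let $X$ be a countable domain and let $\cC\subseteq\{\pm1\}^X$. For a distribution $\cD$ over $X\times\{\pm1\}$ and a hypothesis $h:X\to\{\pm1\}$, write $\err_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$. We call $\cD$ \emph{realizable} if $\err_\cD(c)=0$ for some $c\in\cC$. A sample is identified with the uniform distribution over its entries, which defines $\err_S(h)$. Throughout, $\alpha,\beta,\delta\in(0,1)$ and $\varepsilon,\rho\in(0,1]$.

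\begin{definition}[Private learner~\cite{KLNRS08}]
An algorithm is an $(\varepsilon,\delta,\alpha,\beta)$-private learner for $\cC$ with sample size $n$ if it has the following two properties.
\begin{enumerate}
\item \textbf{Privacy.} It is $(\varepsilon,\delta)$-differentially private on all inputs in $(X\times\{\pm1\})^n$.
\item \textbf{Accuracy.} For every realizable $\cD$, on input $S\sim\cD^n$ it outputs a hypothesis of error at most $\alpha$ with probability at least $1-\beta$.
\end{enumerate}
\end{definition}

\begin{definition}[Globally stable learner~\cite{BLM20}]
A randomized algorithm $\cA$ is an $(\alpha,\rho)$-globally stable learner for $\cC$ with sample size $M$ if for every realizable $\cD$ there is a hypothesis $h$ with
\[
\err_\cD(h)\le\alpha\qquad\text{and}\qquad\Pr_{S\sim\cD^M}[\cA(S)=h]\ge\rho .
\]
\end{definition}

\section{Preliminaries}

\subsection{Differential Privacy}
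\begin{definition}[\cite{DMNS06}]
Two datasets of the same size are \emph{neighbors} if they differ in one entry. A randomized algorithm $\mathcal B$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal B(z)\in E]\le e^\varepsilon\Pr[\mathcal B(z')\in E]+\delta$ for all neighbors $z,z'$ and all events $E$.
\end{definition}

\subsection{Triangulations}
Let $\Delta=\{\lambda\in\mathbb R_{\ge0}^k:\sum_i\lambda_i=1\}$. For a nonempty $\sigma\subseteq[k]$, let $\Delta_\sigma=\{\lambda\in\Delta:\supp(\lambda)\subseteq\sigma\}$. We call the simplices of a triangulation \emph{cells}, and we identify a cell with its set of vertices.

\begin{fact}[Edgewise subdivision~\cite{EG00}]\label{fact:grid}
For every integer $Q\ge1$ there is a triangulation of $\Delta$ whose vertices are the points of $\Delta\cap\frac1Q\mathbb Z^k$, such that any two vertices of a cell differ by at most $1/Q$ in every coordinate.
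\end{fact}

Let $\mathcal T(\sigma)$ be the set of cells with $|\sigma|$ vertices that lie in $\Delta_\sigma$. These cells triangulate $\Delta_\sigma$. The following property of triangulations is the one behind Sperner's lemma.

\begin{fact}\label{fact:doors}
Let $|\sigma|\ge2$ and let $F$ be a cell in $\Delta_\sigma$ with $|\sigma|-1$ vertices. If $F\in\mathcal T(\sigma\setminus\{i\})$ for some $i\in\sigma$, then this $i$ is unique and $F$ is contained in exactly one cell of $\mathcal T(\sigma)$. Otherwise $F$ is contained in exactly two cells of $\mathcal T(\sigma)$.
\end{fact}

\subsection{Chains}
Let $Y$ be a set. A \emph{chain of size $j$} is a finite formal sum, with coefficients modulo $2$, of symbols $[\tau]$ where $\tau\subseteq Y$ and $|\tau|=j$. We allow $j=0$, and the chain $[\emptyset]$ is nonzero. We say that $\tau$ \emph{occurs} in a chain if its coefficient is $1$. The boundary map is the linear map given by
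\[
\partial[\tau]=\sum_{y\in\tau}[\tau\setminus\{y\}].
\]
It satisfies $\partial\partial=0$.

\section{A Generic Framework}\label{sec:generic}
In this section the data domain $Z$ and the set of outputs $Y$ are arbitrary. We call the elements of $Y$ \emph{colors}. A \emph{coloring} is a function $\chi$ from the finitely supported distributions over $Z$ to $Y$. For a dataset $z=(z_1,\dots,z_k)$ and $\lambda\in\Delta$, let $\chi_z(\lambda)$ be the color of the distribution that returns $z_i$ with probability $\lambda_i$. It depends only on $\lambda$ and on the entries $z_i$ with $i\in\supp(\lambda)$.

\begin{definition}[Thin coloring]
Let $L\ge1$ be an integer and let $\gamma\in(0,1]$. The coloring $\chi$ is \emph{$(L,\gamma)$-thin on $z$} if for every $\lambda\in\Delta$,
\[
\bigl|\{\chi_z(\lambda'):\lambda'\in\Delta,\ \|\lambda-\lambda'\|_1\le\gamma\}\bigr|\le L .
\]
\end{definition}

Given $L$ and $\gamma$, set
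\[
Q=\Bigl\lceil\frac{L+1}{\gamma}\Bigr\rceil,\qquad
\Lambda=\Bigl\{\lambda\in\Delta\cap\tfrac1Q\mathbb Z^k:|\supp(\lambda)|\le L\Bigr\},\qquad
K=(kQ)^L .
\]
A point of $\Lambda$ is determined by a list of $L$ pairs $(i,Q\lambda_i)\in[k]\times[Q]$, with repetitions if needed. Hence $|\Lambda|\le K$.

\begin{definition}[Depth]
A set $B\subseteq[k]$ \emph{blocks} a color $y$ in $z$ if $B$ intersects $\supp(\lambda)$ for every $\lambda\in\Lambda$ with $\chi_z(\lambda)=y$. Let $\depth_z(y)$ be the minimum size of such a set.
\end{definition}

The colors of positive depth are exactly those in $Y(z)=\{\chi_z(\lambda):\lambda\in\Lambda\}$, and there are at most $K$ of them.

\begin{algorithm}
\caption{\texttt{PrivateCenter}}\label{alg:center}
\textbf{Input:} A dataset $z\in Z^k$.\\
\textbf{Parameters:} A coloring $\chi$ and numbers $L,\gamma,\varepsilon,\delta$.
\begin{enumerate}
\item Give each $y\in Y(z)$ the weight $\exp(\varepsilon\cdot\depth_z(y)/4)$.
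\item Give a failure symbol $\bot$ the weight $W=4K/(\varepsilon\delta)$.
\item Output an element of $Y(z)\cup\{\bot\}$ with probability proportional to its weight.
\end{enumerate}
\end{algorithm}

\subsection{A Centerpoint Theorem on the Skeleton}

\begin{lemma}\label{lem:center}
If $\chi$ is $(L,\gamma)$-thin on $z$, then some color has depth at least $k/L$.
\end{lemma}

Assume for contradiction that every $y\in Y(z)$ is blocked by a set $B_y$ of size less than $k/L$. Then for every $\tau\subseteq Y(z)$ with $1\le|\tau|\le L$ we can fix an index
\[
i_\tau\in[k]\setminus\bigcup_{y\in\tau}B_y .
\]
We will encode the coloring by chains, and then remove these chains one size at a time.

\begin{definition}
Let $0\le j\le L$. A \emph{$j$-system} assigns to every $\sigma\subseteq[k]$ with $|\sigma|\le j+1$ a chain $\psi(\sigma)$ of size $|\sigma|$ over $Y(z)$, such that:
\begin{enumerate}
\item[(a)] $\psi(\emptyset)=[\emptyset]$;
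\item[(b)] $\partial\psi(\sigma)=\sum_{i\in\sigma}\psi(\sigma\setminus\{i\})$ whenever $\sigma\ne\emptyset$;
\item[(c)] $\psi(\sigma)=0$ whenever $|\sigma|=j+1$;
\item[(d)] if $\tau$ occurs in $\psi(\sigma)$, then $\sigma$ intersects $B_y$ for every $y\in\tau$.
\end{enumerate}
\end{definition}

\begin{claim}\label{clm:start}
There is an $L$-system.
\end{claim}
\begin{proof}
Use the triangulation of Fact~\ref{fact:grid}. For a cell $T$, let $\langle T\rangle=[\chi_z(T)]$ if the vertices of $T$ have distinct colors, and let $\langle T\rangle=0$ otherwise. Set $\langle\emptyset\rangle=[\emptyset]$. Then
\begin{equation}\label{eq:cell}
\partial\langle T\rangle=\sum_{\lambda\in T}\langle T\setminus\{\lambda\}\rangle .
\end{equation}
Indeed, if $T$ has $|T|$ colors, this is the definition of $\partial$. If it has $|T|-1$ colors, the right side has exactly two nonzero terms, which are equal and cancel. If it has fewer colors, all terms are zero.

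Define $\psi(\emptyset)=[\emptyset]$, and $\psi(\sigma)=\sum_{T\in\mathcal T(\sigma)}\langle T\rangle$ for $1\le|\sigma|\le L+1$. Property (b) is immediate for $|\sigma|=1$. For larger $\sigma$, sum~\eqref{eq:cell} over $\mathcal T(\sigma)$. By Fact~\ref{fact:doors}, each cell of each $\mathcal T(\sigma\setminus\{i\})$ appears once on the right side, and every other cell that appears does so twice. This gives (b).

Let $|\sigma|=L+1$. Two vertices of a cell in $\Delta_\sigma$ are at $\ell_1$ distance at most $(L+1)/Q\le\gamma$. By thinness the cell has at most $L$ colors, which gives (c).

Finally, let $1\le|\sigma|\le L$, let $\tau$ occur in $\psi(\sigma)$, and let $y\in\tau$. Then $y=\chi_z(\lambda)$ for a vertex $\lambda\in\Delta_\sigma$. This vertex belongs to $\Lambda$. So $y\in Y(z)$, and $B_y$ intersects $\supp(\lambda)\subseteq\sigma$. This gives (d).
\end{proof}

\begin{claim}\label{clm:step}
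If $1\le j\le L$ and there is a $j$-system, then there is a $(j-1)$-system.
\end{claim}
\begin{proof}
Let $\psi$ be a $j$-system, and write $\psi_\tau(\sigma)$ for the coefficient of $[\tau]$ in $\psi(\sigma)$. For $|\sigma|=j-1$ define a chain $g(\sigma)$ of size $j$ by its coefficients
\[
g_\tau(\sigma)=\begin{cases}\psi_\tau(\sigma\cup\{i_\tau\})&\text{if }i_\tau\notin\sigma,\\0&\text{if }i_\tau\in\sigma.\end{cases}
\]
We need two properties of $g$. The first is that
\begin{equation}\label{eq:cone}
\psi(\sigma)=\sum_{i\in\sigma}g(\sigma\setminus\{i\})\qquad\text{whenever }|\sigma|=j .
\end{equation}
To see this, compare the coefficients of $[\tau]$. If $i_\tau\in\sigma$, only $i=i_\tau$ contributes to the right side, and it contributes $\psi_\tau(\sigma)$. If $i_\tau\notin\sigma$, apply (b) and (c) to $\sigma\cup\{i_\tau\}$. They give
\[
0=\psi_\tau(\sigma)+\sum_{i\in\sigma}\psi_\tau\bigl((\sigma\setminus\{i\})\cup\{i_\tau\}\bigr),
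\]
which is the required equality.

The second property is that if $\tau$ occurs in $g(\sigma)$, then $\sigma$ intersects $B_y$ for every $y\in\tau$. Indeed, $\sigma\cup\{i_\tau\}$ intersects $B_y$ by (d), and $i_\tau\notin B_y$. In particular, if $j=1$ then $g(\emptyset)=0$.

Now define
\[
\psi'(\sigma)=\begin{cases}\psi(\sigma)&\text{if }|\sigma|<j-1,\\ \psi(\sigma)+\partial g(\sigma)&\text{if }|\sigma|=j-1,\\0&\text{if }|\sigma|=j.\end{cases}
\]
Property (c) holds by definition. Property (a) could change only when $j=1$, and then $g(\emptyset)=0$. Property (d) follows from the second property of $g$, because every set that occurs in $\partial g(\sigma)$ is a subset of a set that occurs in $g(\sigma)$. Property (b) is unchanged for $|\sigma|\le j-1$, since $\partial\partial=0$. For $|\sigma|=j$, equation~\eqref{eq:cone} gives
\[
\sum_{i\in\sigma}\psi'(\sigma\setminus\{i\})=\sum_{i\in\sigma}\psi(\sigma\setminus\{i\})+\partial\sum_{i\in\sigma}g(\sigma\setminus\{i\})=\partial\psi(\sigma)+\partial\psi(\sigma)=0=\partial\psi'(\sigma).
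\]
So $\psi'$ is a $(j-1)$-system.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
By Claims~\ref{clm:start} and~\ref{clm:step} there is a $0$-system $\psi$. Property (c) gives $\psi(\{1\})=0$, while (a) and (b) give $\partial\psi(\{1\})=[\emptyset]\ne0$. This is a contradiction.
\end{proof}

\subsection{Analysis}

\begin{claim}[Privacy of \texttt{PrivateCenter}]\label{clm:privacy}
For every coloring $\chi$, Algorithm~\ref{alg:center} is $(\varepsilon,\delta)$-differentially private.
\end{claim}
\begin{proof}
Let $z$ and $z'$ differ in entry $i$. A point of $\Lambda$ whose support avoids $i$ has the same color in both datasets. So if $B$ blocks $y$ in one dataset, then $B\cup\{i\}$ blocks $y$ in the other. Thus $|\depth_z(y)-\depth_{z'}(y)|\le1$ for every $y$.

Let $w,w'$ be the two weight functions, and let $U,U'\ge W$ be their totals. On outputs that are available in both datasets, the weights agree up to a factor of $e^{\varepsilon/4}$. A color available in only one dataset has depth $1$ there. In each dataset, such colors have total weight at most $e^{\varepsilon/4}K\le2K=\varepsilon\delta W/2$. Therefore
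\[
U'\le e^{\varepsilon/4}U+2K\le e^{\varepsilon/4}(1+\varepsilon/2)U\le e^{3\varepsilon/4}U .
\]
For every event $E$ we conclude that
\[
\frac{w(E)}{U}\le\frac{e^{\varepsilon/4}w'(E)+2K}{U}\le e^{\varepsilon}\,\frac{w'(E)}{U'}+\delta .\qedhere
\]
\end{proof}

For accuracy we require that
\begin{equation}\label{eq:k}
k\ge\frac{8L}{\varepsilon}\Bigl(L\ln(kQ)+\ln\frac{8}{\varepsilon\delta\beta}\Bigr)=\frac{8L}{\varepsilon}\ln\frac{2W}{\beta}.
\end{equation}

\begin{claim}[Accuracy of \texttt{PrivateCenter}]\label{clm:accuracy}
Assume~\eqref{eq:k}, and let $\chi$ be $(L,\gamma)$-thin on $z$. With probability at least $1-\beta$, Algorithm~\ref{alg:center} outputs a color of depth at least $k/(2L)$.
\end{claim}
\begin{proof}
By Lemma~\ref{lem:center}, the total weight is at least $e^{\varepsilon k/(4L)}$. The symbol $\bot$ and the colors of depth less than $k/(2L)$ have total weight at most $W+Ke^{\varepsilon k/(8L)}\le2We^{\varepsilon k/(8L)}$. So one of them is selected with probability at most $2We^{-\varepsilon k/(8L)}\le\beta$.
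\end{proof}

Appendix~\ref{app:k} solves~\eqref{eq:k} for $k$, which gives the following theorem.

\begin{theorem}\label{thm:generic}
Inequality~\eqref{eq:k} holds for some
\[
k=O\Bigl(\frac{L}{\varepsilon}\Bigl(L\log\frac{2L}{\gamma\varepsilon}+\log\frac1{\delta\beta}\Bigr)\Bigr).
\]
For this $k$ and every coloring $\chi$, Algorithm~\ref{alg:center} is $(\varepsilon,\delta)$-differentially private. If $\chi$ is $(L,\gamma)$-thin on the input, then with probability at least $1-\beta$ the output has depth at least $k/(2L)$. In particular, it is then the color of a mixture of at most $L$ input entries.
\end{theorem}

\section{Private Learning from Globally Stable Learners}\label{sec:stable}
Fix an $(\alpha,\rho)$-globally stable learner $\cA$ for $\cC$ with sample size $M$. We apply the framework with blocks of examples as the entries of the dataset. The blocks are much smaller than $M$ in general. Their only task is to expose inaccurate hypotheses.

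\subsection{Coloring for a Stable Learner}
Set
\[
L=\lfloor2/\rho\rfloor,\qquad\gamma=\rho/M,\qquad m=\Bigl\lceil\frac4\alpha\ln(4e^2L)\Bigr\rceil,\qquad Z=(X\times\{\pm1\})^m,
\]
and take $k$ from Theorem~\ref{thm:generic}.

\begin{algorithm}
\caption{$\chi_{stable}$: Coloring for a Stable Learner}
\textbf{Input:} A finitely supported distribution $\mu$ over blocks.
\begin{enumerate}
\item Let $\cD_\mu$ be the distribution of a uniformly random example from a block drawn from $\mu$.
\item Let $H$ be the set of hypotheses $h$ with $\err_{\cD_\mu}(h)\le\alpha$ and $\Pr_{S\sim\cD_\mu^M}[\cA(S)=h]\ge\rho$.
\item Output the lexicographically first member of the finite set $H$. If $H$ is empty, output a fixed default hypothesis.
\end{enumerate}
\end{algorithm}

The private learner splits its $km$ examples into consecutive blocks $z=(S_1,\dots,S_k)$ and runs Algorithm~\ref{alg:center} with $\chi=\chi_{stable}$. It replaces $\bot$ by the default hypothesis.

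\subsection{Analysis}
Changing one example changes one block, so Claim~\ref{clm:privacy} applies.

\begin{corollary}[Privacy Guarantee]
The learner is $(\varepsilon,\delta)$-differentially private on all inputs, whether or not they are realizable.
\end{corollary}

From now on, the examples are drawn from a realizable distribution $\cD$. With probability one they are all consistent with a single concept. Hence the mixture $\cD_\lambda=\sum_i\lambda_iS_i$ is realizable for every $\lambda\in\Delta$, and the set $H$ is never empty.

\begin{claim}\label{clm:thin}
The coloring $\chi_{stable}$ is $(L,\gamma)$-thin on $z$.
\end{claim}
\begin{proof}
Let $\|\lambda-\lambda'\|_1\le\gamma$. The total variation distance between $\cD_\lambda$ and $\cD_{\lambda'}$ is at most $\gamma/2$. The distance between their $M$-fold products is therefore at most $M\gamma/2=\rho/2$. So on a sample from $\cD_\lambda$, the learner $\cA$ outputs $\chi_z(\lambda')$ with probability at least $\rho/2$. At most $\lfloor2/\rho\rfloor$ hypotheses can have this property.
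\end{proof}

\begin{claim}\label{clm:deepgood}
With probability at least $1-\beta$ over the examples, every hypothesis $h$ with $\depth_z(h)\ge k/(2L)$ satisfies $\err_\cD(h)\le2\alpha$.
\end{claim}
\begin{proof}
Let $G(h)=\{i\in[k]:\err_{S_i}(h)\le\alpha\}$. If $\chi_z(\lambda)=h$, then $\sum_i\lambda_i\err_{S_i}(h)\le\alpha$, so $G(h)$ intersects $\supp(\lambda)$. Thus $G(h)$ blocks $h$, and $|G(h)|\ge\depth_z(h)$.

Let $t=\lceil k/(4L)\rceil$. Call $\lambda\in\Lambda$ \emph{misleading} if its color $h$ satisfies
\[
\err_\cD(h)>2\alpha\qquad\text{and}\qquad|G(h)\setminus\supp(\lambda)|\ge t .
\]
Inequality~\eqref{eq:k} implies $k\ge4L^2$, and so $k/(2L)-L\ge k/(4L)$. Hence a hypothesis that violates the claim is the color of a misleading point.

Fix $\lambda\in\Lambda$ and condition on the blocks in its support. This determines its color $h$, and the other blocks remain independent samples from $\cD$. Suppose that $\err_\cD(h)>2\alpha$. By the Chernoff bound, each other index belongs to $G(h)$ with probability at most $p=e^{-\alpha m/4}\le1/(4e^2L)$. So $\lambda$ is misleading with probability at most
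\[
\binom ktp^t\le\Bigl(\frac{ekp}{t}\Bigr)^t\le(4eLp)^t\le e^{-k/(4L)} .
\]
By~\eqref{eq:k} this is at most $\beta/K$. A union bound over $\Lambda$ completes the proof.
\end{proof}

Claims~\ref{clm:accuracy}, \ref{clm:thin} and~\ref{clm:deepgood} together give the following.

\begin{corollary}[Accuracy Guarantee]
With probability at least $1-2\beta$, the learner outputs a hypothesis of error at most $2\alpha$.
\end{corollary}

Replacing $\beta$ by $\beta/2$ and substituting the parameters into $n=km$ yields our main theorem.

\begin{theorem}\label{thm:main}
If a concept class has an $(\alpha,\rho)$-globally stable learner with sample size $M$, then it has an $(\varepsilon,\delta,2\alpha,\beta)$-private learner with sample size
\[
n=O\Bigl(\frac{\log(2/\rho)}{\alpha\varepsilon\rho}\Bigl(\frac1\rho\log\frac{2M}{\rho\varepsilon}+\log\frac1{\delta\beta}\Bigr)\Bigr).
\]
\end{theorem}

The proof never uses that the labels are binary or that the concepts are defined everywhere. The theorem therefore also holds for multiclass and for partial concept classes.

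\subsection{Lower Bounds for Stable Learners}
We combine Theorem~\ref{thm:main} with two known lower bounds.

\begin{theorem}[\cite{ALMM19,ST26}]\label{thm:known}
\leavevmode
\begin{enumerate}
\item There is a constant $c_0>0$ such that every $(0.1,\delta,1/16,1/16)$-private learner for thresholds on $N$ points, with sample size $n$ and $\delta\le c_0/(n^2\log n)$, has $n=\Omega(\log^*N)$.
\item For every $\ell\ge4$ there is a finite class $\mathcal H_\ell$ of VC dimension $2$ and Littlestone dimension $\ell$ such that every $(1,n^{-1.1},1/10,1/10)$-private learner for $\mathcal H_\ell$ with sample size $n$ has $n=\Omega(\ell\log\ell)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:lower}
Every $(1/32,\rho)$-globally stable learner for thresholds on $N$ points, with sample size $M$, satisfies
\[
\log\frac{2M}{\rho}=\Omega\Bigl(\frac{\rho^2}{\log(2/\rho)}\cdot\log^*N\Bigr).
\]
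For $\mathcal H_\ell$, the same bound holds with $\ell\log\ell$ in place of $\log^*N$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\varepsilon=0.1$, $\beta=1/16$ and $\delta=(c\rho/M)^{10}$, where $c\le1/2$ is a constant. The resulting learner has $n=O(\rho^{-3}\log(1/\delta))$. Since $\rho\ge\delta^{1/10}$, we get $n^3\delta=O(\delta^{1/10}\log^3(1/\delta))$, which tends to $0$ with $c$. For a small enough absolute constant $c$, both conditions on $\delta$ in Theorem~\ref{thm:known} therefore hold. For this $c$ we have $n=O(\rho^{-2}\log(2/\rho)\log(2M/\rho))$, and the corollary follows.
\end{proof}

Thresholds do have globally stable learners with $\rho$ independent of $N$~\cite{CMY23}. By the corollary, all such learners use $2^{\Omega(\log^*N)}$ examples.

\section{Learning Balls in Graphs of Large Girth}\label{sec:balls}
Let $R\ge2$ be an integer, and let $\Gamma$ be a connected graph with vertex set $X$ and no cycle of length at most $4R$. For a vertex $v$ and an integer $0\le r\le R$, the concept $c_{v,r}$ is positive exactly on the vertices within distance $r$ of $v$. Let $\mathrm{BALL}_{\Gamma,R}$ be the class of these concepts.

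Each ball is a tree, but $\Gamma$ may be an expander. The learner then has no single tree in which to search for the center. The framework of Section~\ref{sec:generic} does not need one, since it only compares a few blocks at a time.

\subsection{Additional Preliminaries}
We view each edge as a segment of length one, and write $d$ for the resulting path distance. The points within distance $R$ of a vertex form a tree. By the girth assumption, the shortest path between any two of these points is unique and lies in that tree.

\begin{fact}\label{fact:mid}
Let $u$ be the midpoint of two points $a,a'$ of a tree, and let $q=d(a,a')/2$. Every point $v$ of the tree satisfies $\max\{d(v,a),d(v,a')\}=d(v,u)+q$.
\end{fact}

The fact holds because the path from $v$ to at least one of $a,a'$ passes through $u$.

\begin{fact}[Barycenters~\cite{Stu03}]\label{fact:bary}
For a finitely supported distribution $\nu$ on a tree, the function $v\mapsto\mathbb E_{u\sim\nu}[d(v,u)^2]$ has a unique minimizer $b(\nu)$, which lies in the subtree spanned by the support. For every coupling $(u,u')$ of two such distributions $\nu,\nu'$, we have $d(b(\nu),b(\nu'))\le\mathbb E[d(u,u')]$. In particular, $d(v,b(\nu))\le\mathbb E_{u\sim\nu}[d(v,u)]$ for every point $v$ of the tree.
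\end{fact}

\begin{observation}
If all degrees in $\Gamma$ are at least three, then $\mathrm{Ldim}(\mathrm{BALL}_{\Gamma,R})\ge R$.
\end{observation}
\begin{proof}
An online adversary builds a non-backtracking path $v_0,\dots,v_R$ and labels by $c_{v_R,R}$. Given $v_0,\dots,v_j$, it picks two possible next vertices $a$ and $a'$. It presents the endpoint $x$ of a non-backtracking path of length $j+2$ that starts with $v_j,a$. If $v_{j+1}=a$, then $d(v_R,x)\le(R-j-1)+(j+1)=R$ for every continuation. If $v_{j+1}=a'$, then $d(v_R,x)=R+2$ for every continuation. So both labels are available in each of the $R$ rounds.
\end{proof}

\subsection{Coloring for Balls}
Consider a block $S_i$ of $m$ examples. If it has positive examples, choose a farthest pair of them, allowing the two to coincide. Let $u_i$ be the midpoint of a shortest path between them, and let $q_i$ be half of their distance. Let $f_i$ be the hypothesis that is positive on the vertices within distance $q_i$ of $u_i$. If the block has no positive example, let $f_i$ be negative everywhere. All ties in this section are broken by fixed rules.

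Divide each edge into five equal parts. We call the endpoints of these parts \emph{marks}.

\begin{algorithm}
\caption{$\chi_{ball}$: Coloring for Balls}
\textbf{Input:} A distribution that gives positive weights $\lambda_i$ to finitely many blocks $S_i$.
\begin{enumerate}
\item Check that each of these blocks has a positive example, and that the shortest paths between all of their positive examples form a tree. If not, output the all-negative hypothesis.
\item In that tree, let $u_\lambda$ be the barycenter of the points $u_i$ with weights $\lambda_i$. Let $q_\lambda=\sum_i\lambda_iq_i$.
\item Let $\tilde u$ be a mark nearest to $u_\lambda$, and let $\tilde q$ be a multiple of $1/5$ nearest to $q_\lambda$.
\item Output the hypothesis that is positive on $\{x\in X:d(x,\tilde u)\le\tilde q+1/5\}$.
\end{enumerate}
\end{algorithm}

The learner runs Algorithm~\ref{alg:center} on $z=(S_1,\dots,S_k)$ with $\chi=\chi_{ball}$, $L=4$ and $\gamma=1/(20R)$, where $k$ comes from Theorem~\ref{thm:generic}. It replaces $\bot$ by the all-negative hypothesis.

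\subsection{Analysis}
Privacy follows from Claim~\ref{clm:privacy}. For accuracy, let the examples be labeled by $c_{v,r}$. All positive examples lie in the tree of points within distance $R$ of $v$. By Fact~\ref{fact:bary}, all the barycenters can be computed in this one tree.

Apply Fact~\ref{fact:mid} to the farthest pair of $S_i$. At the center $v$, it gives
\begin{equation}\label{eq:inside}
d(v,u_i)+q_i\le r .
\end{equation}
At a positive example $x$ of $S_i$, it gives $d(x,u_i)+q_i\le2q_i$. So $f_i$ has no false positives and is consistent with $S_i$.

\begin{claim}\label{clm:sandwich}
For every $\lambda\in\Delta$, the hypothesis $\chi_z(\lambda)$ has no false positives. It is positive on every vertex on which all the hypotheses $f_i$ with $i\in\supp(\lambda)$ are positive.
\end{claim}
\begin{proof}
Both statements are trivial if some block in the support has no positive example. Otherwise Fact~\ref{fact:bary} and~\eqref{eq:inside} give $d(v,u_\lambda)+q_\lambda\le r$. Rounding moves each of $u_\lambda$ and $q_\lambda$ by at most $1/10$. If $\chi_z(\lambda)$ is positive on a vertex $x$, then
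\[
d(x,v)\le\Bigl(q_\lambda+\frac1{10}+\frac15\Bigr)+\frac1{10}+d(u_\lambda,v)\le r+\frac25 .
\]
Since $d(x,v)$ and $r$ are integers, $d(x,v)\le r$.

Now let all the $f_i$ in the support be positive on $x$. Then $x$ lies in the tree, and Fact~\ref{fact:bary} gives $d(x,u_\lambda)\le q_\lambda$. Hence $d(x,\tilde u)\le\tilde q+1/5$.
\end{proof}

\begin{claim}\label{clm:ballthin}
If every block has a positive example, then $\chi_{ball}$ is $(4,\gamma)$-thin on $z$.
\end{claim}
\begin{proof}
Fix $\lambda$, and let $\|\lambda-\lambda'\|_1\le\gamma$. The two weight vectors can be coupled to differ with probability at most $\gamma/2$, and any two of the points $u_i$ are within distance $2R$. By Fact~\ref{fact:bary}, $d(u_\lambda,u_{\lambda'})\le\gamma R=1/20$. So the mark chosen for $\lambda'$ is within distance $3/20$ of $u_\lambda$. Any two distinct such marks are at distance less than $2/5$, and hence are adjacent in the subdivided graph. That graph has no triangle, so $\tilde u$ takes at most two values. Similarly $|q_\lambda-q_{\lambda'}|\le1/20$, so $\tilde q$ takes at most two values. The pair $(\tilde u,\tilde q)$ determines the color.
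\end{proof}

\begin{corollary}[Accuracy Guarantee]
Suppose that $k(m^2+1)e^{-\alpha(m-2)/4}\le\beta$. Then with probability at least $1-2\beta$, the learner outputs a hypothesis of error at most $\alpha$.
\end{corollary}
\begin{proof}
Each $f_i$ is determined by at most two examples of $S_i$ and is consistent with the others. A union bound over the at most $m^2+1$ choices shows that $\err_\cD(f_i)>\alpha/4$ with probability at most $(m^2+1)e^{-\alpha(m-2)/4}$. So with probability at least $1-\beta$, all the $f_i$ have error at most $\alpha/4$. Assume that this happens.

No output has false positives. If the positive examples have probability at most $\alpha$ under $\cD$, then every output is accurate. Otherwise no $f_i$ is negative everywhere, so every block has a positive example. By Claim~\ref{clm:ballthin} and Theorem~\ref{thm:generic}, with probability at least $1-\beta$ the output is the color of a mixture of at most four blocks. By Claim~\ref{clm:sandwich}, it errs only where one of the corresponding $f_i$ errs. Its error is therefore at most $\alpha$.
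\end{proof}

The condition of the corollary holds for some $m=O(\frac1\alpha\log\frac k{\alpha\beta})$. Replacing $\beta$ by $\beta/2$ gives our second result.

\begin{theorem}\label{thm:balls}
For every connected graph $\Gamma$ of girth greater than $4R$, the class $\mathrm{BALL}_{\Gamma,R}$ has an $(\varepsilon,\delta,\alpha,\beta)$-private learner with sample size
\[
n=O\Bigl(\frac k\alpha\log\frac k{\alpha\beta}\Bigr),\qquad\text{where}\qquad k=O\Bigl(\frac1\varepsilon\log\frac{R}{\varepsilon\delta\beta}\Bigr).
\]
\end{theorem}

\begin{thebibliography}{99}
\bibitem{ALMM19} N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.
\bibitem{BMNS19} A. Beimel, S. Moran, K. Nissim, and U. Stemmer. Private center points and learning of halfspaces. In \emph{COLT}, 2019.
\bibitem{BNS13} A. Beimel, K. Nissim, and U. Stemmer. Private learning and sanitization: Pure vs.\ approximate differential privacy. In \emph{APPROX-RANDOM}, 2013.
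\bibitem{BHHLT25} A. Blondal, H. Hatami, P. Hatami, C. Lalov, and S. Tretiak. Simplicial covering dimension of extremal concept classes. 2025.
\bibitem{BLM20} M. Bun, R. Livni, and S. Moran. An equivalence between private classification and online prediction. In \emph{FOCS}, 2020.
\bibitem{CCMY24} Z. Chase, B. Chornomaz, S. Moran, and A. Yehudayoff. Local Borsuk-Ulam, stability, and replicability. In \emph{STOC}, 2024.
\bibitem{CMY23} Z. Chase, S. Moran, and A. Yehudayoff. Stability and replicability in learning. In \emph{FOCS}, 2023.
\bibitem{CLNSS23} E. Cohen, X. Lyu, J. Nelson, T. Sarl\'os, and U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. In \emph{STOC}, 2023.
\bibitem{DS26} P. Dharangutte and A. Sanyal. The sample complexity of private PAC learning. arXiv:2612.50950.
\bibitem{DPWV23} P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran. List and certificate complexities in replicable learning. In \emph{NeurIPS}, 2023.
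\bibitem{DF18} C. Dwork and V. Feldman. Privacy-preserving prediction. In \emph{COLT}, 2018.
\bibitem{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{EG00} H. Edelsbrunner and D. R. Grayson. Edgewise subdivision of a simplex. \emph{Discrete \& Computational Geometry}, 24, 2000.
\bibitem{GGKM21} B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In \emph{STOC}, 2021.
\bibitem{Kar12} R. N. Karasev. A topological central point theorem. \emph{Topology and its Applications}, 159, 2012.
\bibitem{KT26} D. Karni and E. Tsfadia. Private component-by-component learning. arXiv:2610.05102.
\bibitem{KLNRS08} S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? In \emph{FOCS}, 2008.
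\bibitem{LRSS25} E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. In \emph{STOC}, 2025.
\bibitem{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem{MY26} S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.
\bibitem{NRS07} K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.
\bibitem{ST26} U. Stemmer and E. Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890.
\bibitem{Stu03} K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemporary Mathematics}, 338, 2003.
\bibitem{Yan26} C. Yan. Private prediction via shrinkage. arXiv:2602.05219.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Parameter Setting for the Generic Framework}\label{app:k}
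Inequality~\eqref{eq:k} has the form $k\ge a\ln k+b$, where
\[
a=\frac{8L^2}{\varepsilon},\qquad b=\frac{8L}{\varepsilon}\Bigl(L\ln Q+\ln\frac8{\varepsilon\delta\beta}\Bigr).
\]
Since $\ln\frac k{2a}\le\frac k{2a}$, we have $a\ln k\le a\ln(2a)+k/2$. So $k=\lceil2a\ln(2a)+2b\rceil$ satisfies~\eqref{eq:k}. With $Q\le3L/\gamma$, this gives
\[
k=O\Bigl(\frac{L}{\varepsilon}\Bigl(L\log\frac{2L}{\gamma\varepsilon}+\log\frac1{\delta\beta}\Bigr)\Bigr).
\]

\end{document}
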